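# Minimax and adaptive estimation of exact consumer surplus with an endogenous price and unequal smoothness in price and income

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies the exact consumer surplus when price is endogenous, income is exogenous, and the instrumental operator satisfies link conditions of known polynomial degree $a>0$ in price. Demand has smoothness $s>0$ in price and $r\ge1$ in income, and is bounded below by $\kappa\ge0$. We find the minimax rate for the whole nonlinear surplus, up to constants and uniformly in $\kappa$. It has three regimes. When demand is bounded away from zero, the *larger* of $s$ and $r$ governs the rate, until $r$ passes an explicit threshold. The upper bound needs only two conditional moments. It requires $s(2r-1)>a+1/2$ when the law of the regressors and the instrument is unknown, and no such restriction when that law is known. With exponential moments, and over a prescribed smoothness range that satisfies this restriction and $r>3/2$, a second estimator is rate-optimal in the supremum norm over prices and incomes without knowledge of $s$, $r$ or $\kappa$.

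Keywords: Exact consumer surplus, nonparametric instrumental regression, anisotropic smoothness, minimax rate, adaptation

JEL classifications: Primary C14; secondary C36

## 1 Introduction

The subject of this paper is the accuracy with which a welfare change can be estimated from a nonparametric demand function. For a consumer with income $y$ and demand $g$, the exact surplus attached to a price change from $p$ to $p^1$ solves (Hausman (1981))

$$S_y'(p)=-g(p,y-S_y(p)),\qquad S_y(p^1)=0. \tag{1.1}$$

When the price $P$ is endogenous, $g$ is identified from the quantity $Q$, the income $Y$ and an instrument $W$ through

$$E(Q-g(P,Y)\mid Y,W)=0. \tag{1.2}$$

Hausman and Newey (1995) and Vanhems (2006) treat exogenous prices. Vanhems (2010) introduces endogeneity by inserting the estimator of Hall and Horowitz (2005) in (1.1). Her main result, Theorem 4.2, bounds the linear term of the error, assuming an inequality that replaces the compensated income $y-S_y(p)$ by $y$. It gives no comparable rate for the remainder and no lower bound. Chen and Christensen (2018) control the remainder for sieve estimators and obtain limit laws and confidence bands for the surplus. Their minimax results concern demand, its derivatives and quadratic functionals.

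Several neighbouring problems have also been studied. Breunig and Johannes (2016) give a minimax theory for known linear functionals in instrumental regression. Koltchinskii, Sakhanenko, and Cai (2007) estimate integral curves of a vector field observed directly with noise. Chen and Gao (2026) bound from below the risk for integrals over submanifolds. For a curve in the plane, with a single smoothness index $s$ and ill-posedness $a$, their bound is $n^{-s/(2s+2a+1)}$. Shen et al. (2025) allow unequal smoothness and exogenous covariates, for estimation of the structural function itself.

As in Vanhems (2010), we distinguish smoothness $s$ in price from smoothness $r$ in income, and the operator smooths in price only. Suppose $g\ge\kappa$. Put $r^*=(2a(s+1)+1)/(2a-1)$ if $a>1/2$, and $r^*=\infty$ otherwise. With the convention $1/0=\infty$, define

$$\rho_n=\begin{cases}\min\left\{n^{-1/(2+2a/s+1/r)},\ (\kappa n)^{-s/(2s+2a+1)}\right\}, & r\le s,\\[2pt] n^{-r/(2r+2a+1)}, & s<r\le r^*,\\[2pt] n^{-(s+1)/(2s+2a+1+s/r)}, & r>r^*.\end{cases} \tag{1.3}$$

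Under the link conditions of Section 2, and for $r\ge1$ and $s(2r-1)>a+1/2$, we prove that $\rho_n$ is the minimax rate for $S_y$. With exponential moments and $r>3/2$, the minimax rate in the supremum norm over $(p,y)$ is $\rho_{n/\log n}$, and it is attained adaptively over a prescribed range of smoothness.

For $s=r$, (1.3) is the rate suggested by the bound of Chen and Gao. The main novelty lies off this diagonal. Positive demand makes the curve $p\mapsto y-S_y(p)$ oblique to both axes, so that smoothness in either variable can replace smoothness in the other. The substitution has two limits. The curve may sweep an income range only of order $\kappa$, and its end points become the main source of error when $r>r^*$.

Section 2 describes the model and Section 3 builds the estimators. The theorems are stated in Section 4, and Section 5 concludes. Proofs are in the Appendix.

## 2 Model specification

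Fix $a>0$, $s>0$, $r\ge1$, $M\ge1$, $L\ge1$, $C_0\ge4\exp(M)$ and an integer $q\ge\max(r,s+1)$. The bound $\kappa\in[0,1/4]$ may depend on $n$. Constants $C$ never depend on $n$, $\kappa$, $p$, $y$ or the law of the data, and $n$ is taken large enough throughout.

### 2.1 The linear equation

The variables $P,Y,W$ take values in $[0,1]$. Let $(\phi_i)_{i\ge1}$ be a known orthonormal basis of $L_2[0,1]$ with $\phi_1=1$. For a function $h$ on $[0,1]^2$, write

$$h_i(y)=\int h(p,y)\phi_i(p)\,dp,\qquad \|h\|_{(t)}^2=\sum_i i^{2t}\int h_i(y)^2dy .$$

The Hölder norm $\|\cdot\|_{C^t}$ is the maximum of the supremum norms of the derivatives of order less than $t$ and of the Hölder constants, with exponent $t+1-\lceil t\rceil$, of those of highest order.

Demand satisfies $\kappa\le g\le M$ and, for all $p$, $y$ and integers $J\ge1$,

$$\|g(p,\cdot)\|_{C^r}\le L,\qquad \|g(\cdot,y)\|_{C^s}\le L,\qquad \sum_{i>J}g_i(y)^2\le L^2J^{-2s-1}. \tag{2.1}$$

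When $s<r$, the second bound is imposed jointly in both variables: $\|g\|_{C^s([0,1]^2)}\le L$. The third bound holds, up to a constant, under the Hall–Horowitz type condition $|g_i(y)|\le Ci^{-s-1}$.

### 2.2 The nonlinear equation

Let $I=[p^1-\varepsilon,p^1+\varepsilon]\subset(0,1)$. Let $\mathcal Y$ be a compact interval of positive length such that $Z=\mathcal Y+[-M\varepsilon,M\varepsilon]\subset(0,1)$. For $y\in\mathcal Y$, the Cauchy–Lipschitz theorem gives a unique solution of (1.1) on $I$. The compensated income $e_y=y-S_y$ takes values in $Z$ and satisfies

$$e_y(p)=y+\int_{p^1}^p g(t,e_y(t))\,dt. \tag{2.2}$$

Set $\sigma=s$ if $r\le s$, and $\sigma=\min(r,s+1)$ if $r>s$. In both cases $\sigma\ge1$. Let $\mathcal E_y$ be the set of Lipschitz functions $e$ on $I$ with $e(p^1)=y$ and $\kappa\le e'\le M$, which also satisfy $\|e\|_{C^\sigma}\le L'$ when $r>s$. This set is convex and closed in $L_2(I)$.

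We choose the constant $L'$ so that $e_y\in\mathcal E_y$ for every admissible $g$. This is possible because, when $r>s$, (2.2) turns a $C^t$ bound on $e_y$ with $t\ge1$ into a $C^{\min(t,s)+1}$ bound.

### 2.3 Link with inverse problems

Let $Th=E(h(P,Y)\mid Y,W)$. Given integers $N_1,N_2$, let $\chi$ range over the orthonormal Legendre basis of the piecewise polynomials of degree at most $q$ on $N_2$ equal cells of $[0,1]$. Define

$$x(p,y)=\big(i^a\phi_i(p)\chi(y)\big)_{i\le N_1,\chi},\qquad b(w,y)=\big(\phi_i(w)\chi(y)\big)_{i\le C_0N_1,\chi},$$

and $G=E[b(W,Y)x(P,Y)^\top]$. Note that $\|x^\top c\|_{(-a)}$ equals the Euclidean norm $|c|$. The degree of ill-posedness is $a$ in the following sense: for all $h\in L_2$, all vectors $c$ and all $N_1,N_2\ge C_0$,

$$E[(Th)^2]\le C_0^2\|h\|_{(-a)}^2,\qquad |Gc|\ge|c|/C_0. \tag{2.3}$$

These are versions, acting on price alone, of the link condition of Chen and Reiss (2011) and of the extended link condition in Breunig and Johannes (2016).

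## 3 Estimation

The lemmas of this section hold under Assumptions [A1]–[A4], collected in Section 4.1.

### 3.1 Estimation of consumer demand

#### 3.1.1 Estimation

We start from a deliberately undersmoothed estimator. Suppose that

$$s(2r-1)>a+1/2,\qquad\text{that is,}\qquad \gamma:=\frac{2s}{2s+2a+1}-\frac1{2r}>0. \tag{3.1}$$

Take $N_1=\lceil n^{1/(2s+2a+1)}\rceil$, $N_2=\lceil n^{1/(2r)}\rceil$ and $H=\lceil2/\gamma\rceil$. Split the sample into parts $m=0,\dots,H$ of size $\lfloor n/(H+1)\rfloor$. Let $\hat G_m$ and $\hat\mu_m$ be the averages of $bx^\top$ and $bQ$ over part $m$. With $^+$ denoting the Moore–Penrose inverse, set

$$\hat c_0=0,\qquad \hat c_m=\hat c_{m-1}+\hat G_0^+(\hat\mu_m-\hat G_m\hat c_{m-1}),\qquad R_m=\mathrm{Id}-\hat G_0^+\hat G_m .$$

Let $\Omega$ be the event that $|\hat G_0c|\ge|c|/(2C_0)$ for all $c$ and $\|R_m\|\le n^{-1/(2H)}$ for $1\le m\le H$. The pilot estimator is $\tilde g=1_\Omega\, x^\top\hat c_H$. It combines split-sample instrumental variables (Angrist and Krueger (1995)) with repeated bias correction, in the spirit of Robins et al. (2008).

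If the law of $(P,Y,W)$ is known, we take instead $\tilde g=x^\top G^+\hat\mu$, where $\hat\mu$ is the full-sample average of $bQ$.

#### 3.1.2 Theoretical properties

**LEMMA 3.1.** *Suppose that (3.1) holds or that the law of $(P,Y,W)$ is known. For every deterministic function $\ell$ with $\|\ell\|_{(a)}<\infty$,*

$$E\langle\ell,\tilde g-g\rangle^2\le C\|\ell\|_{(a)}^2/n. \tag{3.2}$$

*Under (3.1) and [A5], there is also a constant $C_1$ such that*

$$\Pr\left(|\langle\ell,\tilde g-g\rangle|>C_1\|\ell\|_{(a)}\sqrt{\log n/n}\right)\le Cn^{-8}. \tag{3.3}$$

### 3.2 Estimation of exact consumer surplus

#### 3.2.1 Estimation

**Smoothing.** Let $K^0$ be a smooth even kernel supported in $[-1/2,1/2]$, with integral one and vanishing moments of orders $1,\dots,q$. We use the twicing kernel $K=2K^0-K^0*K^0$ (see Newey, Hsieh, and Robins (2004)). Write $K_j(u)=jK(ju)$, and use the same notation for dilations of measures.

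Let $A_j$ be convolution with $K_j$ in price and $B_k$ convolution with $K_k$ in income, with $B_0=0$. Fix $j_*$ so large that the closed $2/j_*$-neighbourhoods of $I$ and $Z$ lie in $(0,1)$. For $j\in\mathbb D=\{j_*,2j_*,4j_*,\dots\}$, put $D_{j_*}=A_{j_*}$ and otherwise $D_j=A_j-A_{j/2}$. The index $k$ ranges over $\{0\}\cup[j_*,\infty)$.

For a measurable curve $e:I\to Z$ and $p\in I$, define a function $\ell_{jk}^{e,p}$ and a number $\Delta_{jk}^{e,p}$ by

$$\langle\ell_{jk}^{e,p},h\rangle=\int_{p^1}^p(D_jB_kh)(t,e(t))\,dt,\qquad \Delta_{jk}^{e,p}=\int_{p^1}^p\big(D_j(g-B_kg)\big)(t,e(t))\,dt .$$

Each price frequency receives its own income resolution, as in tensor-product wavelet methods (Neumann and von Sachs (1997)). For a large real number $N$ and $\rho=\rho_N$, put

$$j_0=\rho^{-1/\max(r,s)},\qquad k_0=\rho^{-1/r},\qquad j_1=\rho^{-1/\sigma},$$

$$k(j)=\begin{cases}k_0(j_0/j)^{a/2},& j\le j_0,\\ k_0(j_0/j)^{1/(r-s-1)},& j_0<j\le j_1,\\ 0,& j>j_1.\end{cases} \tag{3.4}$$

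The middle range is empty unless $r>s+1$.

**Solving the equation.** We run Picard's iteration with new data at each step. Geometric sample sizes of this kind also occur in multilevel Picard schemes (Beck et al. (2021)). Let $l_1=\lfloor\log_2n\rfloor-1$ and $l_0=\lceil l_1/2\rceil$. Take disjoint batches of sizes $n_l=2^l$ for $l_0<l\le l_1$, so that $n_l\ge\sqrt n$ and $n_{l_1}\ge n/4$. Let $\tilde g_l$ be the pilot computed from batch $l$, and let

$$\hat g_l=\sum_{j\in\mathbb D}D_jB_{k(j)}\tilde g_l,\qquad\text{with } N=n_l \text{ in (3.4)}.$$

Start from any $\hat e_{l_0}\in\mathcal E_y$ and set

$$\bar e_l(p)=y+\int_{p^1}^p\hat g_l(t,\hat e_{l-1}(t))\,dt .$$

Let $\hat e_l$ be the projection of $\bar e_l$ on $\mathcal E_y$ for the norm $\|u\|_*^2=\int_I\exp(-8L|t-p^1|)u(t)^2dt$. The first estimator is $\hat S_y=y-\bar e_{l_1}$.

**Adaptive version.** Fix $s_0>0$ and $r_0>3/2$ satisfying (3.1), and tune the pilots and $C_1$ to $(s_0,r_0)$. Take grids of $n+1$ equally spaced points in $I$ and in $\mathcal Y$, and let $\mathbb D_n=\mathbb D\cap[0,n]$. For each grid income $y$, start from $\check e_{l_0}\equiv y$.

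At step $l$, put $N=n_l/\log n$. For a grid price $p$, $j\in\mathbb D_n$ and $k,k'\in\{0\}\cup\mathbb D_n$, define

$$X_{jk}=\langle\ell_{jk}^{\check e_{l-1},p},\tilde g_l\rangle,\qquad \pi_{jk}=C_1N^{-1/2}\max_{k'\le k}\|\ell_{jk'}^{\check e_{l-1},p}\|_{(a)} .$$

Following Goldenshluger and Lepski (2011), choose $\hat k_j$ to minimize

$$\mathrm{crit}_j(k)=\max_{k'\ge k}\big(|X_{jk'}-X_{jk}|-2\pi_{jk'}\big)_++2\pi_{jk}.$$

Let $\check e_l(p)$ be the point of $Z$ nearest to $y+\sum_{j\in\mathbb D_n}X_{j\hat k_j}$. Off the price grid, use the value at the nearest grid point. The second estimator is $\check S_y=y-\check e_{l_1}$, extended to other incomes in the same way. It does not use $s$, $r$ or $\kappa$.

#### 3.2.2 Theoretical properties

The next lemma measures the gain from integrating along a compensated income curve.

**LEMMA 3.2.** *Let $e\in\mathcal E_y$ and $p\in I$.*

*(i) For all $j$ and $k$,*

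$$|\Delta_{jk}^{e,p}|\le C\min(j^{-\sigma},k^{-r}),\qquad \|\ell_{jk}^{e,p}\|_{(a)}^2\le Cj^{2a}\min(k,j/\kappa).$$

*(ii) If $r>s$, $j>j_*$ and $k>0$, then*

$$|\Delta_{jk}^{e,p}|\le Ck^{-r}\{j^{-1}+(k/j)^\sigma\},\qquad \|\ell_{jk}^{e,p}\|_{(a)}^2\le Cj^{2a}k\{j^{-1}+(k/j)^{2\sigma}\}.$$

**LEMMA 3.3.** *For $e\in\mathcal E_y$, $p\in I$ and $k(j)$ as in (3.4),*

$$\sum_{j\in\mathbb D}\ \sup_{k\ge k(j)}|\Delta_{jk}^{e,p}|+N^{-1/2}\sum_{j\in\mathbb D}\ \sup_{k\le2k(j)}\|\ell_{jk}^{e,p}\|_{(a)}\le C\rho_N .$$

*If $r>3/2$, then also $N^{-1/2}\sum_{j\in\mathbb D}j^ak(j)^{3/2}\to0$ as $N\to\infty$, uniformly in $\kappa$.*

## 4 Asymptotic behavior of the estimated surplus

### 4.1 Assumptions

- [A1] The observations are independent copies of $(Q,P,Y,W)$, equation (1.2) holds, and $E(Q^2\mid Y,W)\le C_0$.
- [A2] The basis satisfies $\sum_{i\le J}\phi_i^2\le CJ$. For $t\in\{-a,a,s+1/2\}$ and each compact $\mathcal K\subset(0,1)$, every smooth $u$ supported in $\mathcal K$ satisfies $\sum_ii^{2t}\langle u,\phi_i\rangle^2\le C_{\mathcal K}\|u\|_{H^t(\mathbb R)}^2$, where $H^t$ is the Sobolev space.
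- [A3] Demand satisfies $\kappa\le g\le M$ and the smoothness conditions of Section 2.1.
- [A4] The pairs $(P,Y)$ and $(W,Y)$ have densities bounded by $C_0$, and (2.3) holds.
- [A5] $E(\exp(|Q|/C_0)\mid Y,W)\le C_0$.

**Remark 4.1.**

- Assumption [A2] holds for the trigonometric and cosine bases. It also holds for sufficiently regular wavelets on the interval (Cohen, Daubechies, and Vial (1993)), for which (2.1) imposes no boundary condition.
- Assumption [A4] involves no derivative of a density. For an example with the trigonometric basis and $C_0$ large, let $Y,W$ be independent uniform variables and $P=W+V$ modulo one, where $V$ is independent with characteristic function $(1+\xi^2)^{-a/2}$. Then $T$ is diagonal, with entries of order $i^{-a}$.

### 4.2 Theoretical properties

Infima below are taken over all estimators.

**THEOREM 4.1.** *Let $a>0$, $s>0$, $r\ge1$, and let $\mathcal P$ be the set of laws satisfying [A1]–[A4].*

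- *Upper bound. If $s(2r-1)>a+1/2$, then*
$$\sup_{\mathcal P}\ \sup_{y\in\mathcal Y}\ \sup_{p\in I}E|\hat S_y(p)-S_y(p)|^2\le C\rho_n^2 .$$
*If the law of $(P,Y,W)$ is known, the same bound holds without this restriction.*

- *Lower bound. Fix any law of $(P,Y,W)$ satisfying [A4], and let $\mathcal P_0$ be the corresponding subset of $\mathcal P$. For every $y\in\mathcal Y$,*
$$\inf_{\tilde S}\ \sup_{\mathcal P_0}E\int_I|\tilde S(p)-S_y(p)|^2dp\ge\rho_n^2/C .$$

**THEOREM 4.2.** *Add [A5] to the definitions of $\mathcal P$ and $\mathcal P_0$.*

- *Adaptive upper bound. Let $r_0>3/2$ and $s_0(2r_0-1)>a+1/2$. For every $s\in[s_0,q-1]$, $r\in[r_0,q]$ and $\kappa\in[0,1/4]$,*
$$\sup_{\mathcal P}E\sup_{y\in\mathcal Y,\,p\in I}|\check S_y(p)-S_y(p)|^2\le C\rho_{n/\log n}^2 .$$

- *Lower bound. For all $s>0$ and $r\ge1$,*
$$\inf_{\tilde S}\ \sup_{\mathcal P_0}E\sup_{y\in\mathcal Y,\,p\in I}|\tilde S_y(p)-S_y(p)|^2\ge\rho_{n/\log n}^2/C .$$

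Three comments relate these results to Theorem 4.2 of Vanhems (2010).

- Theorem 4.1 bounds the full error and is sharp for the integrated squared loss used there. It needs neither her inequality (4.3) nor her assumption that the estimated income derivative converges uniformly. The two sets of assumptions are not nested: she works in the eigenbasis of the operator, whereas we link the operator to a Sobolev scale.

- Her exponent involves an index $\nu>1/2$ such that the coefficients of the kernel $m_y(p,t)$ of the linearized equation satisfy $\sum_k|c_{yjk}|\le Cj^{-2\nu}$. This condition cannot hold as stated, because it would make the integral operator with kernel $m_y$ trace class. On a right neighbourhood of $p^1$, that operator is the Volterra operator conjugated by a bounded invertible multiplication, so its singular values are of order $1/j$.

  A formal comparison is still possible. Take $\alpha=2a$, $\beta=s+1$ and the limiting value $\nu=1/2$, and identify her $r$ with ours. Her exponent for the root mean squared error becomes $\frac{2r}{2r+1}\cdot\frac{s+1}{2s+2a+2}$. It is smaller than the minimax exponent when $r>r^*$. It is larger when $r=s$, and is then unattainable on our class.

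- Holding income fixed changes the statistical problem. Let $a<1/2$, assume (3.1), and fix $p\ne p^1$. The Marshallian surplus $\int_p^{p^1}g(t,y)dt$ then has minimax rate $n^{-r/(2r+1)}$ (Section A.7). The exact surplus is strictly harder to estimate if $s\le r$. It is strictly easier if $\kappa>0$ is fixed and $s>(2a+1)r$.

## 5 An illustration and concluding remarks

The table gives the minimax rate for $a=1$. Every row satisfies (3.1) and has $\min(s,r)=2$, so a single smoothness index would not distinguish them.

| $s$ | $r$ | lower bound on demand | $\rho_n$ |
|---|---|---|---|
| 2 | 2 | any $\kappa$ | $n^{-2/7}$ |
| 6 | 2 | $\kappa=0$ | $n^{-6/17}$ |
| 6 | 2 | fixed $\kappa>0$ | $\asymp n^{-2/5}$ |
| 2 | 6 | any $\kappa$ | $n^{-2/5}$ |
| 2 | 10 | any $\kappa$ | $n^{-5/12}$ |

The smoothing effect of the differential equation, observed by Vanhems, thus depends on the slope of the compensated income curve as well as on the regularity of demand.

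Some questions remain. When the operator is unknown and (3.1) fails, we have only the lower bound. Both estimators use $a$ and the constants of the model. The Slutsky restriction is not imposed. Finally, the sample splitting serves the proofs, and we make no claim about performance in small samples.

## A Proofs

### A.1 Proof of Lemma 3.1

*Approximation.* Let $g^*=x^\top c^*$ be the $L_2$ projection of $g$ on the span of $x$. By (2.1),

$$\|g-g^*\|_{(-a)}\le LN_1^{-s-a-1/2}+CN_2^{-r}\le Cn^{-1/2},\qquad |c^*|\le M .$$

By the Cauchy–Schwarz inequality, any partial sum of $g_i(y)\phi_i(p)$ within $J<i\le2J$ is at most $CJ^{-s}$ in absolute value. Projection on piecewise polynomials is bounded in the supremum norm. Hence $\|g^*\|_\infty\le C$.

For a vector $v$, put $\xi_v=(v^\top b)(Q-g^*)$. Then (1.2), [A1] and [A4] give

$$|E\xi_v|=|E[(v^\top b)\,T(g-g^*)]|\le C|v|n^{-1/2},\qquad E\xi_v^2\le C|v|^2. \tag{A.1}$$

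*The event $\Omega$.* We use the matrix Bernstein inequality (Tropp (2012), Theorem 1.6). For independent centered $d_1\times d_2$ matrices $Z_i$ of norm at most $B$, and $V=\max(\|\sum EZ_iZ_i^\top\|,\|\sum EZ_i^\top Z_i\|)$, it states that

$$\Pr\Big(\Big\|\sum Z_i\Big\|\ge t\Big)\le(d_1+d_2)\exp\{-t^2/(2V+2Bt/3)\}.$$

Here

$$|b|^2\le CN_1N_2,\quad |x|^2\le CN_1^{2a+1}N_2,\quad \|Ebb^\top\|\le C,\quad \|Exx^\top\|\le CN_1^{2a}.$$

So the norm and the variance parameter of a single term $bx^\top-G$ are at most $CN_1^{2a+1}N_2\le Cn^{1-\gamma}$. It follows that

$$\Pr\big(\max_m\|\hat G_m-G\|>n^{-\gamma/3}\big)\le Cn\exp(-n^{\gamma/3}/C).$$

Outside this event, $|\hat G_0c|\ge|c|/(2C_0)$ for all $c$, and

$$\|R_m\|=\|\hat G_0^+(\hat G_0-\hat G_m)\|\le4C_0n^{-\gamma/3}\le n^{-1/(2H)}.$$

Thus $\Pr(\Omega^c)\le Cn^{-8}$. On $\Omega^c$ the error is $|\langle\ell,g\rangle|\le M\|\ell\|_{(a)}$.

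*Expansion.* Let $\lambda=\langle\ell,x\rangle$. Bessel's inequality gives $|\lambda|\le\|\ell\|_{(a)}$. Also $|\langle\ell,g-g^*\rangle|\le C\|\ell\|_{(a)}n^{-1/2}$. The recursion reads

$$\hat c_m-c^*=R_m(\hat c_{m-1}-c^*)+\hat G_0^+(\hat\mu_m-\hat G_mc^*).$$

With $v_m^\top=\lambda^\top R_H\cdots R_{m+1}\hat G_0^+$, we obtain

$$\lambda^\top(\hat c_H-c^*)=-\lambda^\top R_H\cdots R_1c^*+\sum_{m=1}^Hv_m^\top(\hat\mu_m-\hat G_mc^*).$$

On $\Omega$, the first term is at most $M|\lambda|n^{-1/2}$ in absolute value, and $|v_m|\le2C_0|\lambda|$. Replace $v_m$ by zero whenever this last inequality fails, which changes nothing on $\Omega$. The resulting vector is independent of part $m$. Conditionally on the other parts, the $m$th summand is therefore an average of independent copies of $\xi_{v_m}$. Now (A.1) proves (3.2).

Under [A5], $E|\xi_v|^d\le d!\,C^d|v|^d(N_1N_2)^{(d-2)/2}$ for integers $d\ge2$. By the scalar Bernstein inequality, each summand is within

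$$C|\lambda|\big\{\sqrt{\log n/n}+\sqrt{N_1N_2}\,\log n/n\big\}$$

of its conditional mean, with probability at least $1-Cn^{-8}$. Since $N_1N_2\le Cn^{1-\gamma}$, this proves (3.3).

If $G$ is known, $\lambda^\top(G^+\hat\mu-c^*)=v^\top(\hat\mu-Gc^*)$ with $|v|\le C_0|\lambda|$. Its mean is $E\xi_v$ and its variance is at most $C|v|^2/n$. This gives (3.2) without (3.1). □

Of the conditions on $g$, this proof uses only $|g|\le M$ and the first and third bounds of (2.1). These remain true when $s$ and $r$ are decreased. A pilot tuned to $(s_0,r_0)$ therefore satisfies (3.3) with the same $C_1$ for all $s\ge s_0$ and $r\ge r_0$.

### A.2 Proof of Lemma 3.2

Let $I'$ be the interval between $p^1$ and $p$, and omit the superscripts $e,p$.

Suppose that $\omega$ is a finite signed measure on $[-2,2]$ that annihilates polynomials of degree at most $q$. Let $f\in C^\sigma(I')$ be extended by zero. Taylor's formula, applied away from the end points, gives

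$$|\omega_j*f(u)|\le Cj^{-\sigma}\|f\|_{C^\sigma(I')}1_{I'}(u)+C\|f\|_\infty1\{\mathrm{dist}(u,\partial I')\le2/j\}. \tag{A.2}$$

We also use two standard facts on Hölder norms. On a fixed interval, $\|f\|_{C^t}\le C\|f\|_\infty^{1-t/r}\|f\|_{C^r}^{t/r}$ for $0<t\le r$. When $r>s$ and $e\in\mathcal E_y$, the chain rule gives $\|f\circ e\|_{C^\sigma}\le C\|f\|_{C^\sigma}$.

**Bounds on $\Delta_{jk}$.** The moment conditions give $|D_j(g-B_kg)|\le C\min(j^{-s},k^{-r})$ on $I\times Z$. This proves the bound in (i) when $r\le s$ or $j=j_*$.

Now let $r>s$ and $j>j_*$. With $\delta_0$ the Dirac mass,

$$K-K_{1/2}=\omega'*\omega'',\qquad \omega'=K^0-K^0_{1/2},\qquad \omega''=2\delta_0-K^0-K^0_{1/2}.$$

Both factors are even, are supported in $[-1,1]$, and annihilate polynomials of degree at most $q$. Let $h=\omega''_j*(g-B_kg)$, with convolution in price. For prices $u$ within $1/j$ of $I$ and incomes in $Z$,

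$$|h|\le C\bar h,\quad\text{where }\bar h=\min(j^{-s},k^{-r}),\qquad \|h(u,\cdot)\|_{C^r}\le C .$$

Hence $f_u(t)=1_{I'}(t)h(u,e(t))$ satisfies $\|f_u\|_{C^\sigma(I')}\le C\bar h^{1-\sigma/r}$. A change of variables moves the remaining convolution onto the curve:

$$\pm\Delta_{jk}=\iint1_{I'}(t)\,h(t-v,e(t))\,\omega'_j(v)\,dv\,dt=\int(\omega'_j*f_u)(u)\,du .$$

By (A.2),

$$|\Delta_{jk}|\le C\big(j^{-\sigma}\bar h^{1-\sigma/r}+\bar h/j\big).$$

Using $\bar h\le j^{-s}$ and $\sigma\le s+1$ gives $Cj^{-\sigma}$, which completes (i). Using $\bar h\le k^{-r}$ gives (ii).

**Bounds on $\ell_{jk}$.** Let $k>0$ and $F_z(t)=1_{I'}(t)K_k(e(t)-z)$. Then $\ell_{jk}(\cdot,z)=\pm\omega_j*F_z$, where $\omega=K-K_{1/2}$, or $\omega=K$ if $j=j_*$. By [A2] and Plancherel's formula,

$$\|\ell_{jk}\|_{(a)}^2\le C\int\|\omega_j*F_z\|_{H^a}^2dz\le Cj^{2a}\int\min\big(\|F_z\|_{L_2}^2,\ j\|F_z\|_{L_1}^2\big)dz. \tag{A.3}$$

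We have $\int\|F_z\|_{L_2}^2dz\le Ck$ and $\int\|F_z\|_{L_1}dz\le C$. Since $e'\ge\kappa$, the support of $F_z$ has measure at most $2/(\kappa k)$, so $\|F_z\|_{L_1}\le C/\kappa$. This proves (i).

For (ii) we may assume $k\le j$, since otherwise (i) suffices. With $d=\lceil a\rceil$,

$$\|\omega_j*F_z\|_{H^a}^2\le Cj^{2a}\big(\|\omega_j*F_z\|_{L_2}^2+\|(\omega^{(d)})_j*F_z\|_{L_2}^2\big).$$

Inequality (A.2) applies to both $\omega$ and $\omega^{(d)}$, with $\|F_z\|_\infty\le Ck$ and $\|F_z\|_{C^\sigma(I')}\le Ck^{1+\sigma}$. At a fixed price, both convolutions vanish unless $z$ lies in an interval of length $2/k+4M/j\le C/k$. Their squared integrals over price and income are therefore at most

$$Ck^{-1}\{k^2(k/j)^{2\sigma}+k^2/j\}.$$

This proves (ii). □

### A.3 Proof of Lemma 3.3

Put $V_1=j_0^{2a}\min(k_0,j_0/\kappa)$. When $r>s$, we have $j_0=k_0$ and $V_1=\rho^{-(2a+1)/r}$. When $r>s+1$, put also

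$$k_1=k(j_1)=j_1^{s/r},\qquad V_2=j_1^{2a-1}k_1=\rho^{-(2a-1+s/r)/(s+1)} .$$

Note that $r^*>s+1$, and that $V_2>V_1$ exactly when $r>r^*$. Definition (1.3) is equivalent to

$$N\rho^2=V_1\ \text{ if } r\le r^*,\qquad N\rho^2=V_2\ \text{ if } r>r^*. \tag{A.4}$$

In particular $V_1\le N\rho^2$, and $V_2\le N\rho^2$ whenever it is defined. We also record that, for some $c>0$ independent of $\kappa$,

$$N^{-1/2}\le\rho_N\le N^{-c},\qquad \rho_{N/2}\le\sqrt2\,\rho_N. \tag{A.5}$$

In Lemma 3.2, the bounds on $\Delta_{jk}$ are nonincreasing in $k$. Those on $\ell_{jk}$ are nondecreasing, and grow by at most a constant factor when $k$ doubles. It is thus enough to evaluate them at $k=k(j)$.

For $j\le j_0$, part (i) bounds $|\Delta_{jk}|$ by $C\rho(j/j_0)^{ar/2}$ and $\|\ell_{jk}\|^2_{(a)}$ by $CV_1(j/j_0)^{3a/2}$.

For $j>j_1$, it bounds $|\Delta_{jk}|$ by $C\rho(j_1/j)^\sigma$, and $\ell_{j0}=0$.

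For $j_0<j\le j_1$, we have $\sigma=s+1$. Put $\tau=(s+1)/(r-s-1)$, so that $(j_1/j_0)^\tau=j_0$. The four terms in part (ii) satisfy

$$k^{-r}j^{-1}=\rho(j/j_1)^\tau,\qquad k^{-r}(k/j)^\sigma=\rho(j_0/j)^s,$$

$$j^{2a-1}k\le N\rho^2(j/j_1)^\tau,\qquad j^{2a}k(k/j)^{2\sigma}\le N\rho^2\,j_0/j .$$

Every expression here is a constant times a power of $j$, so the two inequalities need checking only at the end points. At $j_0$ their left sides are $V_1/j_0$ and $V_1$. At $j_1$ they are $V_2$ and $V_2\,j_1^{1-2(s+1)(1-s/r)}\le V_2/j_1$.

All these bounds sum geometrically over $\mathbb D$, which proves the first claim.

For the second claim, $N^{-1/2}j^ak(j)^{3/2}$ is increasing for $j\le j_0$ and monotone between $j_0$ and $j_1$. At $j_0$ it is at most $\rho k_0^{3/2}=\rho^{1-3/(2r)}$. If $r>s+1$, at $j_1$ it is at most $\rho j_1^{1/2}k_1=\rho^{1-(1/2+s/r)/(s+1)}$. Both exponents are positive and there are $O(\log N)$ nonzero terms, so (A.5) concludes the proof. □

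### A.4 Proof of the upper bound in Theorem 4.1

Since $\sum_jD_jg=g$ uniformly on $I\times Z$, for deterministic $e\in\mathcal E_y$ we have

$$\int_{p^1}^p(\hat g_l-g)(t,e(t))dt=\sum_j\langle\ell_{j,k(j)}^{e,p},\tilde g_l-g\rangle-\sum_j\Delta_{j,k(j)}^{e,p}.$$

By Lemmas 3.1 and 3.3, the second moment of this quantity is at most $C\rho_{n_l}^2$. The same bound holds for $e=\hat e_{l-1}$, which lies in $\mathcal E_y$ and is independent of batch $l$. By (2.2) and the Lipschitz property of $g$ in income,

$$|\bar e_l(p)-e_y(p)|\le\Big|\int_{p^1}^p(\hat g_l-g)(t,\hat e_{l-1}(t))dt\Big|+L\Big|\int_{p^1}^p|\hat e_{l-1}-e_y|\Big|. \tag{A.6}$$

Young's inequality, applied on each side of $p^1$, gives $\|\int_{p^1}^{\,\cdot}u\|_*\le\|u\|_*/(4L)$. Projection on $\mathcal E_y$ does not increase the distance to $e_y$. Hence $\epsilon_l=(E\|\hat e_l-e_y\|_*^2)^{1/2}$ satisfies

$$\epsilon_l\le\epsilon_{l-1}/4+C\rho_{n_l}.$$

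By (A.5),

$$\epsilon_{l_1-1}\le C4^{-(l_1-l_0)}+C\rho_n\sum_{i\ge0}(\sqrt2/4)^i\le C/n+C\rho_n\le C\rho_n .$$

Apply (A.6) with $l=l_1$, together with the Cauchy–Schwarz inequality, to obtain the bound at every $p\in I$. □

### A.5 Proof of the upper bound in Theorem 4.2

Apply (3.3) to each batch, conditionally on the earlier ones. There are at most $Cn^2\log^3n$ choices of $(l,y,p,j,k)$, and $n_l^{-8}\le n^{-4}$. So, with probability at least $1-C/n$,

$$|X_{jk}-\langle\ell_{jk}^{\check e_{l-1},p},g\rangle|\le\pi_{jk}$$

for all of them. The error of $\check S$ is bounded, so the complementary event contributes at most $C/n$ to the risk. We work on the first event.

Fix $l$ and a grid point $(p,y)$. Write $e=\check e_{l-1}$, $d=e-e_y$, and

$$\Theta_j=\int_{p^1}^p(D_jg)(t,e(t))dt,\qquad \bar\Delta_{jk}=\sup_{k'\ge k}|\Delta_{jk'}^{e,p}| .$$

*Selection.* We have $|X_{jk}-\Theta_j|\le\bar\Delta_{jk}+\pi_{jk}$, and therefore $\mathrm{crit}_j(k)\le2\bar\Delta_{jk}+2\pi_{jk}$. The definition of the criterion gives

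$$|X_{j\hat k_j}-X_{jk}|\le\mathrm{crit}_j(\hat k_j)+\mathrm{crit}_j(k)\le2\,\mathrm{crit}_j(k).$$

Thus, for every candidate $k$,

$$|X_{j\hat k_j}-\Theta_j|\le5(\bar\Delta_{jk}+\pi_{jk}). \tag{A.7}$$

We use (A.7) with $k(j)$ from (3.4), computed from the true $(s,r,\kappa)$ and $N=n_l/\log n$, and rounded up to $\{0\}\cup\mathbb D$. This is a candidate, because $2k(j)\le2k_0j_0^{a/2}\le2N^{3/4}\le n$. For $j>n$, we have $k(j)=0$ since $j_1\le\sqrt N$, and the omitted term satisfies $|\Theta_j|\le\bar\Delta_{j0}$.

*Comparison with the true curve.* The curve $e$ need not belong to $\mathcal E_y$, so we compare it with $e_y$. Interpolating between $\|D_jg\|_\infty\le Cj^{-s}$ and $\|D_jg(t,\cdot)\|_{C^r}\le C$ shows that $D_jg$ is Lipschitz in income with constant $Cj^{-s(1-1/r)}$. Hence, for all $k$,

$$|\Delta_{jk}^{e,p}-\Delta_{jk}^{e_y,p}|\le Cj^{-s(1-1/r)}\Big|\int_{p^1}^p|d|\Big| .$$

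These constants are summable over $\mathbb D$. Arguing as in (A.3),

$$\|\ell_{jk}^{e,p}-\ell_{jk}^{e_y,p}\|_{(a)}^2\le Cj^{2a}\int_I\!\int|K_k(e(t)-z)-K_k(e_y(t)-z)|^2dz\,dt\le Cj^{2a}k^3\|d\|_\infty^2 .$$

*Recursion.* By (2.2), $|y+\sum_j\Theta_j-e_y(p)|\le L\,|\int_{p^1}^p|d|\,|$. Sum (A.7) over $j$, insert the two comparison bounds, and apply both parts of Lemma 3.3 to $e_y$. Since projection on $Z$ cannot increase the error,

$$|\check e_l(p)-e_y(p)|\le C_2\Big|\int_{p^1}^p|d|\Big|+o(1)\|d\|_\infty+C\rho_{n_l/\log n},$$

where $o(1)$ is deterministic and uniform. Passing to prices off the grid adds $C/n$, which the last term absorbs.

For the norm $\|u\|_\diamond=\sup_{t\in I}\exp(-8C_2|t-p^1|)|u(t)|$, it follows that

$$\|\check e_l-e_y\|_\diamond\le\tfrac14\|\check e_{l-1}-e_y\|_\diamond+C\rho_{n_l/\log n}.$$

Iterating as in Section A.4 gives $\|\check e_{l_1}-e_y\|_\infty\le C\rho_{n/\log n}$ for all grid incomes. Gronwall's inequality gives $\|S_y-S_{y'}\|_\infty\le C|y-y'|$, which covers the other incomes. □

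### A.6 Proof of the lower bounds

As in Chen and Reiss (2011), fix the law of $(P,Y,W)$ and let $Q=Tg(Y,W)+\xi$, with $\xi$ an independent standard normal variable. Then [A1] and [A5] hold. By (2.3), the Kullback–Leibler divergence between the samples generated by $g+\delta$ and by $g$ is at most $Cn\|\delta\|_{(-a)}^2$.

Take $N=n$ for Theorem 4.1 and $N=n/\log n$ for Theorem 4.2, and keep the notation of Section A.3. Let $\psi$ be smooth, supported in $[-1,1]$, equal to one on $[-1/2,1/2]$, with vanishing moments of orders $0,\dots,\lceil a\rceil$. By Plancherel's formula, for $t\ge-a$ and $j\ge1$,

$$\|\psi(j\,\cdot)\|_{H^t}+\|\psi'(j\,\cdot)\|_{H^t}\le Cj^{t-1/2}. \tag{A.8}$$

We perturb a constant demand $\theta$, whose curves are the lines $y+\theta(p-p^1)$. Let $\eta>0$ be a small constant.

**Case $r\le r^*$: a ridge along the curve.** Put $\theta=\max\{2\kappa,\,j_0/(2k_0)\}\le1/2$ and $\bar k=j_0/\theta$. Then

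$$\tfrac12\min(k_0,j_0/\kappa)\le\bar k\le2k_0,\qquad 1/\theta\le\bar k,\qquad \rho/\theta\le2/j_0\to0 .$$

Let $\zeta$ be smooth, equal to one near $[-\varepsilon,\varepsilon]$, and such that $p^1+\mathrm{supp}\,\zeta$ is a compact subset of $(0,1)$. Define

$$\delta_y(p,z)=\eta\rho\ \psi\big(j_0(p-p^1)-\bar k(z-y)\big)\ \zeta\big((z-y)/\theta\big).$$

For large $n$, its price sections are supported in a fixed compact subset of $(0,1)$. Their $C^s$ and $H^{s+1/2}$ norms are at most $C\eta\rho j_0^s\le C\eta$. Its income sections have $C^r$ norm at most $C\eta\rho\bar k^r\le C\eta$. If $r>s$, then $\bar k=2j_0$, so the joint $C^s$ norm is also at most $C\eta$. Finally $\theta/2\le\theta+\delta_y\le2\theta$. In view of [A2], the demand $\theta+\delta_y$ satisfies [A3] for small $\eta$.

The solution of (2.2) for this demand is exactly

$$e(p)=y+(\theta+\eta\rho)(p-p^1).$$

Indeed, along this line the argument of $\psi$ is at most $\eta\rho\bar k\le2\eta\le1/2$ in absolute value, and $\zeta=1$ for large $n$. The surplus therefore moves by $\eta\rho|p-p^1|$.

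The perturbation occupies an income interval of length $C\theta$. So [A2], (A.8) and (A.4) give

$$\|\delta_y\|_{(-a)}^2\le C\eta^2\rho^2j_0^{-2a-1}\theta=\frac{C\eta^2\rho^2}{j_0^{2a}\bar k}\le\frac{C\eta^2\rho^2}{V_1}=\frac{C\eta^2}{N}.$$

**Case $r>r^*$: a bump at the end point.** Put $\theta=1/2$, $\bar k=k_1=j_1^{s/r}$, and

$$\delta_y(p,z)=\eta j_1^{-s}\ \psi'\big(j_1(p-p^1)\big)\ \psi\big(\bar k(z-y)\big).$$

Since $\bar k^r=j_1^s$ and $\bar k\le j_1$, the same checks show that $\theta+\delta_y$ satisfies [A3]. Here $\rho=j_1^{-s-1}$, and the solution of (2.2) is

$$e(p)=y+\theta(p-p^1)+\eta\rho\,\{\psi(j_1(p-p^1))-1\}.$$

Indeed, for $|p-p^1|\le1/j_1$ we have $\bar k|e(p)-y|\le C\bar k/j_1\to0$, so the income factor equals one. For other prices the price factor vanishes. The surplus moves by $\eta\rho$ whenever $|p-p^1|\ge1/j_1$, and

$$\|\delta_y\|_{(-a)}^2\le C\eta^2j_1^{-2s-2a-1}/k_1=C\eta^2\rho^2/V_2=C\eta^2/N .$$

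**Theorem 4.1.** In both cases, the surpluses under $\theta$ and $\theta+\delta_y$ are at $L_2(I)$ distance at least $\eta\rho/C$, and the divergence is at most $C\eta^2$. Le Cam's two-point bound (Tsybakov (2009), Theorem 2.2) gives the result.

**Theorem 4.2.** In both cases, $\delta_y$ vanishes outside the tube $|z-y-\theta(p-p^1)|\le2/\bar k$. Choose $y_1,\dots,y_J\in\mathcal Y$ with spacing $3/\bar k$ and $J\ge\bar k/C$. By (A.5), $\log J\ge(\log n)/C$ uniformly in $\kappa$.

For $i'\ne i$, the unperturbed line through $(p^1,y_i)$ avoids the support of $\delta_{y_{i'}}$. So $S_{y_i}$ is the same under $\theta$ and under $\theta+\delta_{y_{i'}}$. The demands $\theta,\theta+\delta_{y_1},\dots,\theta+\delta_{y_J}$ therefore have surpluses at pairwise supremum distance at least $\eta\varepsilon\rho$.

Their divergences from the first hypothesis are at most $C\eta^2\log n\le(\log J)/10$ for small $\eta$. Under these two conditions, Theorem 2.5 of Tsybakov (2009) shows that every estimator errs by at least $\eta\varepsilon\rho/2$, with probability bounded away from zero, under one of the hypotheses. □

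### A.7 The Marshallian surplus

Let $a<1/2$ and $k=n^{1/(2r+1)}$, and let $I'$ be the interval between $p^1$ and $p$. Then $1_{I'}\in H^a(\mathbb R)$. By [A2] and mollification, $\ell(t,z)=1_{I'}(t)K_k(y-z)$ satisfies $\|\ell\|_{(a)}^2\le Ck$. By (3.2), $\langle\ell,\tilde g\rangle$ estimates $\int_{I'}g(t,y)dt$ with mean squared error at most $C(k/n+k^{-2r})\le Ck^{-2r}$.

Conversely, the demands $1/2$ and $1/2+\eta k^{-r}\psi(k(z-y))$ satisfy [A3] and have bounded divergence. Their Marshallian surpluses differ by $\eta k^{-r}|p-p^1|$. The two-point bound shows that the rate $k^{-r}=n^{-r/(2r+1)}$ is optimal. □

## References

Angrist, J., and A. Krueger (1995): "Split-sample instrumental variables estimates of the return to schooling," *Journal of Business and Economic Statistics*, 13, 225–235.

Beck, C., M. Hutzenthaler, A. Jentzen, and E. Magnani (2021): "Full history recursive multilevel Picard approximations for ordinary differential equations with expectations," arXiv:2103.02350.

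Breunig, C., and J. Johannes (2016): "Adaptive estimation of functionals in nonparametric instrumental regression," *Econometric Theory*, 32, 612–654.

Chen, X., and T. Christensen (2018): "Optimal sup-norm rates and uniform inference on nonlinear functionals of nonparametric IV regression," *Quantitative Economics*, 9, 39–84.

Chen, X., and W. Y. Gao (2026): "Thin sets are not equally thin: minimax learning of submanifold integrals," arXiv:2507.12673, version of March 2026.

Chen, X., and M. Reiss (2011): "On rate optimality for ill-posed inverse problems in econometrics," *Econometric Theory*, 27, 497–521.

Cohen, A., I. Daubechies, and P. Vial (1993): "Wavelets on the interval and fast wavelet transforms," *Applied and Computational Harmonic Analysis*, 1, 54–81.

Goldenshluger, A., and O. Lepski (2011): "Bandwidth selection in kernel density estimation: oracle inequalities and adaptive minimax optimality," *Annals of Statistics*, 39, 1608–1632.

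Hall, P., and J. L. Horowitz (2005): "Nonparametric methods for inference in the presence of instrumental variables," *Annals of Statistics*, 33, 2904–2929.

Hausman, J. (1981): "Exact consumer's surplus and deadweight loss," *American Economic Review*, 71, 662–676.

Hausman, J., and W. Newey (1995): "Nonparametric estimation of exact consumers surplus and deadweight loss," *Econometrica*, 63, 1445–1476.

Koltchinskii, V., L. Sakhanenko, and S. Cai (2007): "Integral curves of noisy vector fields and statistical problems in diffusion tensor imaging: nonparametric kernel estimation and hypotheses testing," *Annals of Statistics*, 35, 1576–1607.

Neumann, M., and R. von Sachs (1997): "Wavelet thresholding in anisotropic function classes and application to adaptive estimation of evolutionary spectra," *Annals of Statistics*, 25, 38–76.

Newey, W., F. Hsieh, and J. Robins (2004): "Twicing kernels and a small bias property of semiparametric estimators," *Econometrica*, 72, 947–962.

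Robins, J., L. Li, E. Tchetgen, and A. van der Vaart (2008): "Higher order influence functions and minimax estimation of nonlinear functionals," *IMS Collections*, 2, 335–421.

Shen, Z., Z. Chen, D. Meunier, I. Steinwart, A. Gretton, and Z. Li (2025): "Nonparametric instrumental variable regression with observed covariates," arXiv:2511.19404.

Tropp, J. (2012): "User-friendly tail bounds for sums of random matrices," *Foundations of Computational Mathematics*, 12, 389–434.

Tsybakov, A. (2009): *Introduction to Nonparametric Estimation.* Springer, New York.

Vanhems, A. (2006): "Nonparametric study of solutions of differential equations," *Econometric Theory*, 22, 127–157.

Vanhems, A. (2010): "Nonparametric estimation of exact consumer surplus with endogeneity in price," *Econometrics Journal*, 13(3), S80–S98.
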